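# Dimension-Free Grouping in Subspace Segmentation via $\ell^{3/2}$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On independent subspaces, every $\ell^p$ criterion gives a block diagonal affinity matrix, so the criteria differ only in how well they hold one subspace together. Least Squares Regression (LSR, $p=2$) is recommended for its grouping effect on pairs of correlated points. We ask which criterion has a grouping effect on *sets*: if two sets of points have nearly equal second moments, must it be expensive to cut them apart? The answer is $p=3/2$. For this exponent the normalized cut is bounded below independently of the dimension, and no other convex entrywise criterion always gives equal affinity to sets with equal second moments. For two nearly isotropic sets of unit vectors in dimension $d$, we prove that the worst normalized cut has exact order $d^{-|2p-3|/(2p-2)}$ for every $1<p<2$. For LSR it has exact order $1/(d^{1/3}+\varepsilon d^{1/2})$, where $\varepsilon$ bounds the deviation from isotropy. Every $p>2$ is worse than LSR. In particular, a denser representation need not give a better connected graph.

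## 1 Introduction

Self-expressive methods segment data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ by writing each point as a combination of the others and cutting the resulting graph. Lu et al. [1] proved that any criterion satisfying their Enforced Block Diagonal (EBD) conditions yields a block diagonal solution on independent subspaces. Each block solves the same problem on its own subspace. Their list of such criteria contains

$$\min \sum_{i,j}|Z_{ij}|^p\quad\text{s.t.}\quad X=XZ,\ \ \mathrm{diag}(Z)=0. \tag{1}$$

They asked which criterion is preferable and argued for $p=2$, because LSR assigns nearly equal coefficients to two highly correlated points.

A subspace of large dimension rarely contains two such points. What it does contain is different sets of points that fill it in the same way. A good criterion should not allow these sets to be separated. We make this precise inside one block, and take the subspace to be $\mathbb R^d$.

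Let $W=(|Z|+|Z^T|)/2$ be the affinity matrix, and write $W(A,B)=\sum_{i\in A,j\in B}W_{ij}$. The normalized cut [2] of a partition $(A,B)$ is

$$\mathrm{Ncut}(A,B)=\frac{W(A,B)}{W(A,A)+W(A,B)}+\frac{W(A,B)}{W(B,B)+W(A,B)}.$$

It is at most $2$, and it equals $1$ when $W$ is constant. Put $\Sigma_A=\sum_{i\in A}x_ix_i^T$ and $\Sigma=XX^T$.

**Definition 1 (Matched Pair).** Let $0<\varepsilon\le1/2$. A finite list of unit vectors in $\mathbb R^d$, partitioned into $A$ and $B$, is *$\varepsilon$-matched* if for some $c>0$ all eigenvalues of $c\Sigma_A$ and $c\Sigma_B$ lie in $[1-\varepsilon,1+\varepsilon]$. For $1<p<\infty$, let $\gamma_p(d,\varepsilon)$ be the infimum of $\mathrm{Ncut}(A,B)$ over all $\varepsilon$-matched pairs, where $Z$ solves (1).

For instance, two samples of equal size at least $C\varepsilon^{-2}d\log d$, from any two isotropic distributions on the sphere, are $\varepsilon$-matched with high probability [3].

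### 1.1 Prior Works

Within-cluster connectivity has mostly been studied through the support of $Z$. For Sparse Subspace Clustering ($p=1$) [4], the graph of points in general position is connected in dimension at most three and can be disconnected from dimension four on [5]. Wang, Wang and Singh [6] repair this by a merging step. Conditions under which low-rank or projector representations are dense or connected appear in [7–9]. Connectivity of nearest-neighbor graphs of random data is used in [10]. Guarantees for spectral clustering, however, require quantitative connectivity [11], which the support does not determine.

The grouping effect comes from Zou and Hastie [12]. After [1], it was established for other criteria such as the trace Lasso [13] and smooth representation [14]. These results concern highly correlated points. You et al. [15] describe elastic net solutions by a dual "oracle point" and use it to explain why moving from $\ell^1$ toward $\ell^2$ enlarges the support. We use the same standard dual description. The $\ell^p$ penalty itself is classical [16], and $p=1.5$ has been tried experimentally in subspace clustering [17]. To our knowledge, neither its special role nor sharp bounds on within-cluster cuts were known.

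The pairwise grouping effect does not control the cut, even for the pairs to which it applies.

*Example 1.* Let $d\ge2$ be a power of two, and let $H$ be an orthogonal Hadamard matrix of order $d/2$. Put

$$U=\begin{bmatrix}0&H\\H^T&0\end{bmatrix},\qquad X=[X_A,X_B]=[I\cos\theta+U\sin\theta,\ \ I\cos\theta-U\sin\theta].$$

With $\sigma=\sin2\theta>0$ and $r=\cos2\theta>0$, we have

$$XX^T=2I,\qquad X^TX=\begin{bmatrix}I+\sigma U&rI\\ rI&I-\sigma U\end{bmatrix}.$$

The LSR solution is $X^TX-I$ (see Lemma 1). Its graph is the Cartesian product of $K_{d/2,d/2}$, with edge weight $\sigma\sqrt{2/d}$, and one edge of weight $r$. The smallest positive Laplacian eigenvalues of these factors are at least $\sigma\sqrt{d/2}$ and exactly $2r$, respectively.

Take $d\ge16$ and $\sigma=\sqrt{8/d}$. The second eigenvalue $2r$ is then simple, with eigenvector $\mathbf 1_A-\mathbf 1_B$. Since the graph is regular, $(A,B)$ is the unique optimal normalized cut. Each point has one twin with correlation $\sqrt{1-8/d}$, and all its other correlations are at most $4/d$ in absolute value. *LSR separates every point from its twin.* The two ridge versions in [1] do the same for every $\lambda$, since here they only rescale $Z$ or add a constant diagonal.

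### 1.2 Paper Contributions

We first prove that the $\ell^{3/2}$ criterion has a grouping effect for arbitrary sets (Theorem 1), and that this property characterizes it (Theorem 2). We then determine $\gamma_p(d,\varepsilon)$ up to constants for all $1<p\le2$, and bound it for $p>2$ (Theorem 3). The main work lies in the exponent $1/3$ for LSR and in the extremal data for $p>3/2$.

Throughout, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$.

## 2 Theoretical Analysis

For $1<p<\infty$, set

$$s=\frac1{p-1},\qquad q=s+1=\frac p{p-1},\qquad \phi(t)=\mathrm{sgn}(t)|t|^s.$$

Note that $\phi(tt')=\phi(t)\phi(t')$.

**Lemma 1.** *A solution of $y=Xz$ minimizes $\|z\|_p$ if and only if there is a vector $\nu$ with $z_j=\phi(x_j^T\nu)$ for all $j$. If $z$ is this minimizer for $y=x_i$ and $z_i<1$, then the solution of (1) has $Z_{ji}=z_j/(1-z_i)$ for $j\ne i$.*

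*Proof.* The first claim is the Lagrange condition for a differentiable convex function. For the second, the numbers $z_j/(1-z_i)$ represent $x_i$ by the other points. They equal $\phi(x_j^T\nu')$ with $\nu'=(1-z_i)^{-1/s}\nu$, so the first claim applies. ∎

Thus the affinities are $s$-th powers of a linear form. When $s=2$, their sum over a set depends on the set only through its second moment.

**Theorem 1 (Grouping Effect for Sets).** *Let $z$ minimize $\|z\|_{3/2}$ subject to $y=Xz$, or minimize $\|y-Xz\|^2+\lambda\|z\|_{3/2}^{3/2}$. There is a vector $\nu$ such that*

$$\|z_A\|_1=\nu^T\Sigma_A\nu\qquad\text{for every set }A.$$

*In the penalized case, any two sets satisfy*

$$\big|\,\|z_A\|_1-\|z_B\|_1\big|\le\frac{16\|y\|^2}{9\lambda^2}\,\|\Sigma_A-\Sigma_B\|.$$

*Proof.* In the constrained case, Lemma 1 gives $|z_j|=(x_j^T\nu)^2$. In the penalized case, stationarity gives the same identity with $\nu=\frac4{3\lambda}(y-Xz)$. Summing over $A$ proves the first claim. Comparison with $z=0$, as in [1, 12], gives $\|y-Xz\|\le\|y\|$, which proves the second. ∎

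For two single unit vectors with correlation $r$, we have $\|\Sigma_A-\Sigma_B\|=\sqrt{1-r^2}$. So Theorem 1 contains a pairwise grouping effect, but it also applies when no two points are close.

The denominators in the normalized cut add up to $\|Z\|_1$. Hence, for every criterion,

$$\mathrm{Ncut}(A,B)\ge\frac{4W(A,B)}{\|Z\|_1}=2\,\frac{\|Z_{AB}\|_1+\|Z_{BA}\|_1}{\|Z\|_1}. \tag{2}$$

**Corollary 1.** *Let $Z$ solve (1) with $p=3/2$, for any nonzero data points. Let $(A,B)$ be a partition into nonempty sets, and let $\theta>0$.*

1. *If $\Sigma_B\succeq\theta\Sigma$, then $\mathrm{Ncut}(A,B)\ge\theta/2$.*
2. *If also $\Sigma_A\succeq\theta\Sigma$, then $\mathrm{Ncut}(A,B)\ge2\theta$.*

*Proof.* Let $z$ be column $i\in A$ of $Z$. Theorem 1, applied without the point $x_i$, gives

$$\|z_B\|_1=\nu^T\Sigma_B\nu\ge\theta\,\nu^T\Sigma\nu\ge\theta\|z\|_1.$$

If the columns in $A$ have total mass $T$, then $W(A,B)\ge\theta T/2$ and $W(A,A)\le(1-\theta)T$. This proves the first claim. Under the second hypothesis, every column sends at least a fraction $\theta$ of its mass across the cut, and (2) applies. ∎

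No normalization or conditioning is assumed here. We next show that no substantially different criterion behaves this way. Let $g:\mathbb R\to[0,\infty)$ be even and convex, and vanish only at $0$. The criterion $\sum g(Z_{ij})$ satisfies the EBD conditions. This class includes the $\ell^p$ criteria with $p\ge1$ and the elastic net.

**Theorem 2 (Uniqueness).** *Suppose there is $C\ge1$ with the following property. Whenever $X=[X_A,X_B]$ consists of two orthonormal bases, in any dimension, every minimizer of $\sum_jg(z_j)$ subject to $y=Xz$, for any $y$, satisfies $\|z_A\|_1\le C\|z_B\|_1$. Then for some $c>0$,*

$$c|t|^{3/2}\le g(t)\le\sqrt C\,c|t|^{3/2}\qquad\text{for all }t.$$

*In particular, $C=1$ forces $g(t)=c|t|^{3/2}$.*

*Proof.* Let $\Gamma$ be the set of pairs $(v,t)$ with $v>0$, $t\ge0$ and $v\in\partial g(t)$. Take $(v,t),(v',t')\in\Gamma$, and suppose first that $kv^2=k'v'^2$ for positive integers $k,k'$.

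Choose $\nu\in\mathbb R^{k+k'}$ with $\|\nu\|^2=kv^2$. Choose an orthonormal basis $A$ in which $\nu$ has $k$ coordinates equal to $v$ and the others zero. Choose $B$ likewise with $k'$ coordinates equal to $v'$. Let $z$ equal $t$ and $t'$ in those positions and zero elsewhere. Then $x_j^T\nu\in\partial g(z_j)$ for all $j$, so $z$ is a minimizer for $y=Xz$. Hence $kt\le Ck't'$, that is,

$$t/v^2\le C\,t'/v'^2. \tag{3}$$

For arbitrary pairs, let $v''$ increase to $v'$ with $v''^2/v^2$ rational. The function $g(x)-v''x$ attains its minimum at some $t''\in[0,t']$, so $(v'',t'')\in\Gamma$. Thus $t/v^2\le Ct'/v''^2$, and (3) follows in the limit.

Every subgradient at a point $t>0$ is positive. By (3), $\beta=\sup_\Gamma t/v^2$ is therefore finite and positive, and $\sqrt{t/\beta}\le v\le\sqrt{Ct/\beta}$ on $\Gamma$. Integrating proves the theorem. ∎

This is an elementary relative of Gleason's theorem [18], in which independence of the orthonormal basis also forces a quadratic form.

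## 3 Within-Cluster Connectivity of the $\ell^p$ Criteria

### 3.1 Sharp Rates

Theorem 2 concerns one vector $y$, which need not be a data point. A cheap cut is harder to produce: the data must represent themselves, and the columns on both sides contribute to it. The next theorem shows that every $p\ne3/2$ nevertheless has cheap cuts.

**Theorem 3.** *Let $\alpha(p)=|2p-3|/(2p-2)$. The following bounds hold uniformly in $d\ge1$ and $0<\varepsilon\le1/2$.*

*(a) For $1<p<2$, $\ \gamma_p(d,\varepsilon)\asymp d^{-\alpha(p)}$. Moreover, $\gamma_{3/2}(d,\varepsilon)\ge1-\varepsilon$.*

*(b) For LSR, $\ \gamma_2(d,\varepsilon)\asymp1/(d^{1/3}+\varepsilon d^{1/2})$.*

*(c) For $p>2$, $\ d^{-\alpha(p)}\lesssim\gamma_p(d,\varepsilon)\lesssim d^{-(1-1/p)}$.*

**Table 1.** Order of the worst normalized cut between matched sets.

| $p$ | $5/4$ | $4/3$ | $\mathbf{3/2}$ | $5/3$ | $2$, with $\varepsilon\le d^{-1/6}$ | $2$, with $\varepsilon$ fixed |
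|---|---|---|---|---|---|---|
| $\gamma_p$ | $d^{-1}$ | $d^{-1/2}$ | $\mathbf 1$ | $d^{-1/4}$ | $d^{-1/3}$ | $d^{-1/2}$ |

### 3.2 Lower Bounds

**General $p$.** A matched pair has $\Sigma_A,\Sigma_B\succeq\frac{1-\varepsilon}2\Sigma$. Corollary 1 therefore gives $\gamma_{3/2}\ge1-\varepsilon$.

For any $p$, let $\nu$ be a unit vector, and put $f_j=x_j^T\nu$. For $G\in\{A,B\}$ we have $|f_j|\le1$, $c\sum_Gf_j^2\asymp1$ and $c|G|\asymp d$. Compare $|f_j|^s$ with $f_j^2$ in one direction, and use Jensen's inequality in the other. This shows that $c\sum_G|f_j|^s$ lies between $1$ and $d^{1-s/2}$, up to constants.

The sums over $A$ and $B$ thus differ by a factor $O(d^{|1-s/2|})=O(d^{\alpha(p)})$. By homogeneity this holds for every $\nu\neq0$. Omitting the diagonal term only decreases the mass on a column's own side. By Lemma 1, each column sends a fraction $\gtrsim d^{-\alpha(p)}$ of its mass across the cut. Now (2) gives the lower bounds in (a) and (c).

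**LSR.** Let $V=\Sigma^{-1/2}X$, with columns $v_i$, and let $P=V^TV$. Write $V_BV_B^T=(I+E)/2$. Then $V_AV_A^T=(I-E)/2$ and $\|E\|\le\varepsilon$. In particular $P_{ii}\le3/4$, and Lemma 1 gives

$$|P_{ji}|\le|Z_{ji}|\le4|P_{ji}|\qquad(j\ne i).$$

Since $I\preceq c\Sigma\preceq3I$, we also have $|P_{ij}|\le c\le3d/n$ for all $i,j$.

Define $\ell$ by $\|P_{AB}\|_1=n\ell$. Then

$$c\,n\ell\ge\|P_{AB}\|_F^2=\tfrac14\mathrm{tr}(I-E^2)\ge\tfrac{3d}{16},$$

so $\ell\ge1/16$. For $j\in B$, let $p_j=V_A^Tv_j$ be the corresponding column of $P_{AB}$. The identity $I=2V_BV_B^T-E$ gives

$$P_{AA}=2\sum_{j\in B}p_jp_j^T-V_A^TEV_A. \tag{4}$$

Fix $t>0$. The indices with $\|p_j\|_1\le t$ satisfy

$$\sum\|p_jp_j^T\|_1=\sum\|p_j\|_1^2\le tn\ell.$$

There are at most $n\ell/t$ other indices. Their sum $Q=\sum p_jp_j^T$ satisfies $0\preceq Q\preceq I$ and $\mathrm{tr}\,Q\le cn\ell/t\le3d\ell/t$. Hence

$$\|Q\|_1\le n\|Q\|_F\le n\sqrt{3d\ell/t}.$$

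Finally, $\|V_A^TEV_A\|_1\le n\|E\|_F\le n\varepsilon\sqrt d$. Taking $t=(d/\ell)^{1/3}$ in (4), and using $\ell\ge1/16$, we obtain

$$\|P_{AA}\|_1\lesssim n\big(d^{1/3}\ell^{2/3}+\varepsilon\sqrt d\big)\lesssim\big(d^{1/3}+\varepsilon\sqrt d\big)\|P_{AB}\|_1.$$

The same holds for $P_{BB}$, and (2) gives the lower bound in (b). ∎

### 3.3 Upper Bounds

It is convenient to allow weights. A *weighted pair* consists of finitely supported positive measures $\mu_A,\mu_B$ on the unit sphere with $\int yy^Td\mu_A=\int yy^Td\mu_B=I$. Put $\mu=\mu_A+\mu_B$ and

$$\Phi(\nu)=\int|y^T\nu|^q\,d\mu(y),\qquad F(\nu)=\tfrac1q\nabla\Phi(\nu)=\int\phi(y^T\nu)\,y\,d\mu(y).$$

The function $\Phi(\nu)/q-x^T\nu$ is strictly convex and coercive. So $F(\nu_x)=x$ has a unique solution $\nu_x$, which depends continuously on the points and weights. For $G,G'\in\{A,B\}$, the mass sent from $G$ to $G'$ is

$$J(G,G')=\iint|y^T\nu_x|^s\,d\mu_{G'}(y)\,d\mu_G(x).$$

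**Lemma 2.** *(i) For every weighted pair in $\mathbb R^d$ and every $\varepsilon$,*

$$\gamma_p(d,\varepsilon)\le\frac{J(A,B)+J(B,A)}{\min\{J(A,A),J(B,B)\}}.$$

*(ii) If a weighted pair in dimension at most $d/2$ has $J(A,B)+J(B,A)\lesssim d$ and $J(A,A)\gtrsim d^{1+\beta}$, then $\gamma_p(d,\varepsilon)\lesssim d^{-\beta}$.*

*Proof.* (i) Replace each point of weight $w$ by $\lfloor Rw\rfloor$ copies. For large $R$ the result is $\varepsilon$-matched, with $c=1/R$. Let $\nu_x^R$ be defined with the weights $\lfloor Rw\rfloor/R$, so that $\nu_x^R\to\nu_x$. Then $x_i=\sum_jR^{-1}\phi(x_j^T\nu^R_{x_i})x_j$, and Lemma 1 gives

$$Z_{ji}=(1+o(1))R^{-1}\phi(x_j^T\nu^R_{x_i})\qquad(j\ne i).$$

Therefore $W(G,G')/R\to(J(G,G')+J(G',G))/2$, which proves (i).

(ii) Take the orthogonal sum of the pair and a copy with $A$ and $B$ exchanged. Fill each remaining dimension with a basis vector of weight one on both sides. The quantities $J$ add over orthogonal summands, and each extra dimension contributes $1/2$ to each of them. Now apply (i). ∎

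By continuity, the data in this proof can be perturbed into general position. Repeated points and exact orthogonality are therefore not essential. Since $\mathrm{Ncut}\le2$, we may assume below that $d$ is large.

**The case $p<3/2$.** Let $A$ be the standard basis. Let $B$ consist of the columns of the Hartley matrix, whose entries are $d^{-1/2}(\cos\frac{2\pi jk}d+\sin\frac{2\pi jk}d)$. Give all points weight one. This matrix is symmetric and orthogonal, so it exchanges $A$ and $B$. Its entries are at most $\sqrt{2/d}$ in absolute value.

For $x\in A$ we have $x^T\nu_x=\Phi(\nu_x)>0$. Put $\hat\nu=\nu_x/(x^T\nu_x)$. Since $\nabla\Phi(\hat\nu)$ is parallel to $x$, the vector $\hat\nu$ minimizes $\Phi$ on $\{\nu:x^T\nu=1\}$. Thus

$$1+\sum_{y\in B}|y^T\hat\nu|^q\le\Phi(\hat\nu)\le\Phi(x)\le1+d(2/d)^{q/2}.$$

The power mean inequality gives $\sum_B|y^T\hat\nu|^s\le d(2/d)^{s/2}$, whereas $\sum_A|y^T\hat\nu|^s\ge1$. Hence $J(A,B)\lesssim d^{1-s/2}J(A,A)$. Symmetry and Lemma 2(i) give $\gamma_p\lesssim d^{-\alpha(p)}$.

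**The case $p=2$.** Use Example 1 with $\sigma=\varepsilon$, in the largest dimension not exceeding $d$ that is a power of two. Fill each remaining dimension with one basis vector on both sides. The pair is $\varepsilon$-matched, with $W(A,B)\le d$ and $W(A,A)=W(B,B)\gtrsim\varepsilon d^{3/2}$. So $\gamma_2\lesssim1/(\varepsilon\sqrt d)$.

It remains to show $\gamma_2\lesssim d^{-1/3}$. Let $k$ be the largest integer with $d'=k^3+k^2\le d/2$. Let $\xi$ be a random $k\times k$ array with independent rows. Each row has one nonzero entry, equal to $\pm k^{-1/2}$, with uniform position and sign. Independently, let $e$ be a uniform standard basis vector of $\mathbb R^{k^3}$. Set

$$x=\big(\sqrt{1-\delta}\,e,\ \sqrt\delta\,\xi\big)\in\mathbb R^{d'},\qquad\delta=\frac1{k+1}.$$

Then $\|x\|=1$, $\|x\|_1\le2$ and $\mathbb E\,xx^T=I/d'$. Let $\mu_A$ be $d'$ times the law of $x$, and let $B$ be the standard basis with unit weights. For $p=2$ we have $\nu_x=x/2$, so $J(A,B)=J(B,A)\le d'$.

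Two independent arrays $\xi,\xi'$ share exactly one position with probability $(1-1/k)^{k-1}\ge1/3$. In that event $|\langle\xi,\xi'\rangle|=1/k$. Since $\langle\xi,\xi'\rangle$ is symmetric and independent of $e,e'$,

$$\mathbb E|x^Tx'|\ge\delta\,\mathbb E|\langle\xi,\xi'\rangle|\ge\frac{\delta}{3k}.$$

Hence $J(A,A)\ge d'^2\delta/(6k)=d'k/6\gtrsim d^{4/3}$. Lemma 2(ii) completes (b).

**The case $p>3/2$, $p\ne2$.** This construction is given in the Appendix. It completes the proof of Theorem 3.

### 3.4 Why Is LSR Exceptional?

As $p\uparrow2$, the exponent $\alpha(p)$ tends to $1/2$. Yet LSR has exponent $1/3$ on accurately matched data. The reason is that $\nu_x$ is a linear function of $x$ when $p=2$, which gives identity (4).

For other $p$, the vectors $\nu_x$ of a set of points can all lie in a proper subspace of its span. Such points have a component that other points can use, but that creates no edges in their own columns. The Appendix builds these points explicitly.

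## 4 Conclusions

Among the $\ell^p$ criteria with $1<p<\infty$, exactly one keeps matched sets together in all dimensions, and it is $p=3/2$. It has the same block diagonal guarantee as LSR. It lacks the closed form of LSR, but each column is found by minimizing the smooth convex function $\frac13\sum_{j\ne i}|x_j^T\nu|^3-x_i^T\nu$ in $d$ variables.

Our cut bounds are worst-case statements about noise-free data within a cluster. They do not compare the criteria on dependent subspaces or on real data. For $p>2$, the two exponents in Theorem 3(c) differ by less than $0.09$, and the exact one remains open.

## Appendix

### Proof of the Upper Bound in Theorem 3 for $p>3/2$, $p\ne2$

Here $0<s<2$ and $s\ne1$.

**Step 1: two symmetric frames.** Let $\mathcal V=\{v\in\mathbb R^m:\sum_i v_i=0\}$ with $m\ge5$. Consider the unit vectors

$$w_{ij}=\frac{e_i+e_j-\frac2m\mathbf 1}{\sqrt{2-4/m}}\quad(i<j),\qquad\rho_{ij}=\frac{e_i-e_j}{\sqrt2}\quad(i\ne j).$$

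Let $\pi_1$ and $\pi_2$ be the uniform measures on these two families, each of total mass $m-1$. Both are invariant under coordinate permutations. Hence both have mean zero and second moment $I_{\mathcal V}$.

The only vectors of $\mathcal V$ fixed by the stabilizer of $w=w_{ij}$ are the multiples of $w$. So there are constants $a,b,\eta$, independent of $w$, such that

$$\int\phi(y^Tw)y\,d\pi_1=aw,\qquad\int\phi(y^Tw)y\,d\pi_2=bw,\qquad\int\phi(y^Tw)\,d\pi_1=\eta. \tag{5}$$

The transposition $(ij)$ is the reflection along $\rho=\rho_{ij}$. It follows that, for $k=1,2$,

$$\int\phi(y^T\rho)y\,d\pi_k\ \text{ is a positive multiple of }\rho,\qquad\int\phi(y^T\rho)\,d\pi_k=0. \tag{6}$$

Each atom of $\pi_1$ has weight $2/m$. The inner products of these atoms with $w$ are $1$, $\frac{m-4}{2m-4}$ and $-\frac2{m-2}$, with multiplicities $1$, $2(m-2)$ and $\binom{m-2}2$. Each atom of $\pi_2$ has weight $1/m$. Exactly $4(m-2)$ of them have a nonzero inner product with $w$, and its absolute value is $(4-8/m)^{-1/2}$. As $m\to\infty$, therefore,

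$$a\to2^{1-s},\qquad b\to2^{1-s},\qquad\eta\to\begin{cases}2^{2-s},&s>1,\\-\infty,&s<1.\end{cases}$$

Thus $\Lambda=(\eta^2-a^2)/b^2$ tends to $3$ or to $\infty$. Fix $m$, depending only on $p$, such that $\Lambda\ge2$.

Now pass to $\mathcal L=\mathcal V\otimes\mathcal V$, of dimension $D=(m-1)^2$. Let $\Pi_k$ be the image of $\pi_k\times\pi_k$ under $(y,y')\mapsto y\otimes y'$. Each $\Pi_k$ has mass $D$, mean zero and second moment $I_{\mathcal L}$. From now on, $w$ and $\rho$ denote atoms of $\Pi_1$ and $\Pi_2$. Since $\phi$ is multiplicative, (5) holds for these measures with $a^2,b^2,\eta^2$ in place of $a,b,\eta$, and (6) holds as well.

**Step 2: a gadget.** Let $u\perp\mathcal L$ be a unit vector, let $0<\tau\le1/2$, and put $\kappa=\sqrt{1-\tau^2}$. Define $h_1,h_2>0$ by

$$h_2=h_1\kappa^q\Lambda,\qquad h_1\kappa^2+h_2=2.$$

Since $\kappa^{s-1}\Lambda\ge\sqrt3$, we have $h_2>1$. Also $h_1,h_2\asymp1$, uniformly in $\tau$.

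The gadget $\mathcal G(u,\tau)$ consists of the points $\kappa w+\tau u$, weighted by $h_1\Pi_1$, and the points $\rho$, weighted by $h_2\Pi_2$. One of the sides $A,B$ *owns* the gadget. The other side receives the measure $\Pi_2$, and the owner receives everything else. Their second moments are, respectively,

$$I_{\mathcal L}\qquad\text{and}\qquad I_{\mathcal L}+\omega(\tau)uu^T,\qquad\text{where }\omega(\tau)=h_1D\tau^2.$$

Suppose all data outside the gadget are orthogonal to $\mathcal L$. Then (5) and the choice of $h_2$ give

$$F(w)=h_1\kappa^s\big(\kappa a^2w+\eta^2\tau u\big)+h_2b^2w=h_1\kappa^s\eta^2\,(\kappa w+\tau u).$$

By (6), $F(\rho)$ is a multiple of $\rho$ with a factor $\asymp1$. Consequently every point $x$ of the gadget has

$$\nu_x\in\mathcal L,\qquad\|\nu_x\|\lesssim1,\qquad\int|y^T\nu_x|^s\,d\mu(y)\lesssim1. \tag{7}$$

This holds however many other points are correlated with $u$.

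**Step 3: the data.** The function $\omega$ is continuous and $\omega(\tau)\asymp\tau^2$. So we can choose $\tau_0\in(0,1/2]$ and an integer $K$, depending only on $p$, with $\omega(\tau_0)=1/K$ and $\omega\le1/2$ on $(0,\tau_0]$.

Let $N$ be the largest power of two with $N(1+(K+1)D)\le d/2$. Then $N\asymp d$. In $\mathbb R^N$, let $e_1,\dots,e_N$ be the standard basis and $u_1,\dots,u_N$ an orthonormal Hadamard basis. Put

$$\tau_1=\tau_0\min\{1,N^{1/2-1/q}\}.$$

For each $i\le N$:

- $B$ owns $K$ gadgets $\mathcal G(e_i,\tau_0)$;
- $A$ owns one gadget $\mathcal G(u_i,\tau_1)$;
- $A$ contains the point $e_i$, with weight $1-\omega(\tau_1)\ge1/2$.

Each gadget has its own copy of $\mathcal L$, orthogonal to $\mathbb R^N$ and to the other copies. Both second moments equal $I$, so this is a weighted pair in dimension at most $d/2$.

By (7), the gadget points contribute $O(N)$ to each $J(G,G')$. It remains to treat the points $e_i$. We have

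$$\sum_j\phi(u_j^Te_i)u_j=N^{1-q/2}e_i.$$

Since $\Pi_1$ has mean zero, it follows that

$$F(e_i)=\Big(1-\omega(\tau_1)+KD\,h_1(\tau_0)\tau_0^q+D\,h_1(\tau_1)\tau_1^qN^{1-q/2}\Big)e_i.$$

The choice of $\tau_1$ ensures $\tau_1^qN^{1-q/2}\le1$. So $\nu_{e_i}$ is a multiple of $e_i$ with a factor $\asymp1$.

On side $B$, only the $K$ gadgets attached to $e_i$ contain points not orthogonal to $e_i$. Hence $e_i$ sends mass $O(1)$ to $B$. On side $A$, it sends mass $\asymp(\tau_1/\sqrt N)^s$ to each of $N$ gadgets. Therefore

$$J(A,B)+J(B,A)\lesssim N,\qquad J(A,A)\gtrsim N^2\Big(\frac{\tau_1}{\sqrt N}\Big)^s\asymp\begin{cases}N^{1+\alpha(p)},&3/2<p<2,\\N^{1+(1-1/p)},&p>2.\end{cases}$$

Lemma 2(ii) gives the remaining upper bounds in (a) and (c). ∎
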